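\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}[1]{\mathbb E \left[#1\right]}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{{\cal E}}
\newcommand{\sw}{\mathrm{rev}}
\newcommand{\fr}{\mathrm{frac}}
\newcommand{\KL}{\mathrm{KL}}

\title{Advice-Efficient Prediction with Experts\\ Who Rarely Change Their Minds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In advice-efficient prediction the player consults only $M$ out of $N$ experts per round, and the regret on $T$ rounds grows from about $\sqrt T$ to about $\sqrt{\frac NM T}$. We show that this price is paid per change of advice and not per round. For every bounded loss and every $M\ge2$ we give an algorithm whose regret against any expert that revises its advice $S$ times is $O(\sqrt{T\ln N})+\tilde O\big(\sqrt{\frac NM S}+\frac NM\big)$. The outcomes and the other experts are arbitrary, and $S$ is unknown. For advice that drifts with total variation $V$ the same bound holds with $S=T^{1/3}V^{2/3}$. Both rates are optimal up to logarithmic factors.
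\end{abstract}

\section{Motivation}

\citet{SBC13} introduced prediction with $M$ out of $N$ experts per round and proved the regret bound $2\sqrt{KT\ln N}$, where $K=N/M$. Their leading example is a pool of financial advisers who recommend portfolios. \citet{SBCA14} showed that regret of order $\sqrt{KT}$ is unavoidable when the experts are unrestricted. An adviser, however, may keep the same portfolio for months. The player sees the advice and the outcome themselves, so a portfolio that was heard once can be valued on every other day for free. What the player does not see is whether the adviser still holds it. We ask how the price of limited advice depends on how often the experts change their minds.

A rough calculation suggests that little can be gained. Suppose that we store the last advice of every expert and correct it by importance weighting. A revision goes unnoticed for about $K$ rounds, and each of these rounds adds variance $K$. So $S$ revisions should cost $K\sqrt S$, and one revision per $K$ rounds should already bring back the regret $\sqrt{KT}$. We show that, up to logarithms, the true cost is $\sqrt{KS}+K$. In particular, for $T\ge K^2$ one revision per $K$ rounds is almost free.

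\section{Setting and Notations}

A game consists of an action space ${\cal X}$, an outcome space ${\cal Y}$, and a known loss $\ell:{\cal X}\times{\cal Y}\to[0,1]$. We assume neither finiteness nor convexity. The advice $\psi_i^h\in{\cal X}$ of the experts $h=1,\dots,N$ and the outcomes $y_i$, $i=1,\dots,T$, are fixed before the game starts. On round $i$ the player gets the current advice of at most $M$ experts, plays $X_i\in{\cal X}$, and then observes $y_i$. Throughout, $2\le M\le N$ and $K=N/M$. The regret against expert $h$ is
\[
R_h=\E{\sum_{i=1}^T\ell(X_i,y_i)}-\sum_{i=1}^T\ell(\psi_i^h,y_i).
\]

The distance between two actions is $d(a,b)=\sup_y|\ell(a,y)-\ell(b,y)|$. For a sequence of actions $a=(a_i)$, let $\sw(a)$ be its number of \emph{revisions}, that is, of indices with $a_i\ne a_{i+1}$. Its \emph{effective number of revisions} is
\[
{\cal S}(a)=\inf_b\Big\{\sw(b)+\sum_i d(a_i,b_i)^2\Big\},
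\]
where $b$ ranges over action sequences of the same length. We write $S_h={\cal S}(\psi^h)$ and call $V_h=\sum_{i<T} d(\psi_i^h,\psi_{i+1}^h)$ the \emph{turnover} of expert $h$. We have
\begin{equation}\label{eq:SV}
S_h\le\min\big\{\sw(\psi^h),\;2T^{1/3}V_h^{2/3}\big\}.
\end{equation}
For the first bound take $b=\psi^h$. For the second, let $b$ start at $\psi_1^h$ and jump to the current advice whenever that advice is farther than $\delta=(V_h/T)^{1/3}$ from it. This costs at most $V_h/\delta+T\delta^2$ (and nothing if $V_h=0$).

\section{Main Result}

Algorithm \ref{algo} works in epochs. In a \emph{survey} it follows one expert and samples the others at pairs of rounds. In a \emph{duel} it listens to two experts and leans toward the one that has recently done better. We first define the quantities that it uses.

\paragraph{Epochs.} Split the experts into $n=\lceil N/(M-1)\rceil$ panels of size at most $M-1$. Let $J$ be the smallest positive integer with $2^J\ge4nJ$, and let the epoch length be $L=2^J$. Since $2\le n\le3K$,
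\begin{equation}\label{eq:LJ}
J\ge6,\qquad L\le24KJ,\qquad J=O(\ln(2K)).
\end{equation}
Inside an epoch we number the rounds $t=0,\dots,L-1$ and write $\oplus$ for bitwise exclusive or. For every panel $p$ and every $j=0,\dots,J-1$, fix a round $u_{p,j}$ so that the $nJ$ pairs $\{u_{p,j},u_{p,j}\oplus2^j\}$ are disjoint. A greedy choice works, because each earlier pair rules out at most four values.

A \emph{block} is a dyadic interval of the epoch, and the \emph{root} is the whole epoch. For $v\in\mathbb R^L$ let $z_B(v)=|B|^{-1/2}\sum_{t\in B}v_t$. A block with halves $B^-,B^+$ has the Haar vector $\chi_B=|B|^{-1/2}({\bf 1}_{B^-}-{\bf 1}_{B^+})$. Put $\lambda=\sqrt{3J}$. For experts $h,g$, let $x^{h,g}\in[-1,1]^L$ have the entries $\ell(\psi_t^h,y_t)-\ell(\psi_t^g,y_t)$.

\paragraph{Surveys.} Let $G$ be the expert that we follow. At the end of the epoch we know, for any action $a$, the vector $r(a)$ with entries $r_t(a)=\ell(a,y_t)-\ell(\psi_t^G,y_t)$. Let $c_B(a)$ be $\langle r(a),\chi_B\rangle$ clipped to $[-2\lambda,2\lambda]$, and let
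\[
\xi^j(a)=\sum_{|B|=2^{j+1}}c_B(a)\chi_B,\qquad \mu(a)=r(a)-\sum_{j=0}^{J-1}\xi^j(a).
\]
The survey draws a uniformly random round $\omega$. An expert $h$ of panel $p$ is asked on the rounds $t_j=u_{p,j}\oplus\omega$ and $t_j'=t_j\oplus2^j$. With $a_t=\psi_t^h$, its estimates are
\begin{equation}\label{eq:est}
\hat D_h=L\mu_{t_0}(a_{t_0})+\frac L2\sum_{j=0}^{J-1}\lr{\xi^j_{t_j}(a_{t_j})-\xi^j_{t_j}(a_{t_j'})},\qquad
\hat\beta_h=L\sum_{j=0}^{J-1}\min\big\{2^{-j},d(a_{t_j},a_{t_j'})^2\big\}.
\end{equation}

\paragraph{Duels.} Let $\lambda_B=0$ for the root and $\lambda_B=\lambda$ for all other blocks. The \emph{trend} of a vector $x$ and the \emph{stake} on round $t$ are
\[
\En(x)=\sum_B\big(|z_B(x)|-\lambda_B\big)_+^2,\qquad
\pi_t(x)=\E{\sigma_t\,\En(x_0,\dots,x_{t-1},\sigma_t,\dots,\sigma_{L-1})},
\]
where the $\sigma$'s are independent uniform signs. The stake depends only on $x_0,\dots,x_{t-1}$.

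\begin{algorithm}[t]
Let $\eta_0=\min\big\{1/(500LJ^{3/2}),\sqrt{\ln N/T}\big\}$.\\
For all $h$ and all $\eta\in\{2^{-k}\eta_0:k=0,\dots,3J\}$ set $w(h,\eta)=1$.\\
\For{each epoch}{
Draw $(G,\eta_G)$ and $(H,\eta_H)$ independently from $q(h,\eta)\propto\eta\,w(h,\eta)$. Toss a fair coin.\\
\eIf{heads (survey)}{
Draw $\omega$. On every round ask $G$ and play its advice.\\
For all $p,j$ ask panel $p$ on rounds $u_{p,j}\oplus\omega$ and $u_{p,j}\oplus\omega\oplus2^j$.\\
At the end multiply each $w(h,\eta)$ by $\exp\big(-\eta\hat D_h-8000LJ^3\eta^2\hat\beta_h\big)$.
}{
(Duel.) Let $\gamma=128L\eta_H$. On every round $t$ ask $G$ and $H$.\\
Play the advice of $H$ with probability $\frac12-\gamma\pi_t(x^{H,G})$, and that of $G$ otherwise.\\
At the end multiply each $w(h,\eta)$ by $\exp\big(-\frac12\eta\gamma(\En(x^{H,G})-2)-512L\eta^2\big)$.
}
}
\caption{Surveys and duels.}
\label{algo}
\end{algorithm}

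\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that in every game Algorithm \ref{algo} asks at most $M$ experts per round and satisfies, for every expert $h$,
\[
R_h\le C\sqrt{T\ln N}+C\ln^{5/2}(2K)\lr{\sqrt{KS_h\ln N}+K\ln N}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $2\le K\le T$.
\begin{enumerate}
\item[(a)] For every integer $0\le S\le T$ there is a game in which every player has $\max_hR_h\ge c\big(\sqrt T+\sqrt{KS}+K\big)$ on some sequence where all experts make at most $S$ revisions.
\item[(b)] For every $1\le V\le T$ there is a game in which every player has $\max_hR_h\ge c\sqrt K\,T^{1/6}V^{1/3}/\sqrt{\ln(NT)}$ on some sequence where all experts have turnover at most $V$.
\end{enumerate}
\end{theorem}

Experts with no revisions have no turnover. So, by \eqref{eq:SV}, for $2\le K\le T$ the minimax regret in the worst game is
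\[
\tilde\Theta\lr{\sqrt T+\sqrt{KS}+K}\ \text{ for $S$ revisions},\qquad
\tilde\Theta\lr{\sqrt T+\sqrt K\,T^{1/6}V^{1/3}+K}\ \text{ for turnover $V$}.
\]
The first term in Theorem \ref{thm:upper} has no extra logarithm. Hence we get the full-advice rate $O(\sqrt{T\ln N})$ as soon as $M/N\ge(S_h/T+1/\sqrt T)\ln^5N$. In a long game it is enough to ask each expert about as often as the best one changes its mind.

We know of no earlier bound for this game in terms of the revisions of the advice. The closest results restrict the \emph{losses}. \citet{TS18} adapt to their range under limited advice, and \citet{WL18}, \citet{BLLW19}, and \citet{Z26} adapt to their path length in bandits. Here the outcomes are arbitrary, so the losses can have range $1$ and path length of order $T$ even if no expert ever revises.

\section{Analysis}

The vectors $\xi^j(a)$ carry the part of $r(a)$ that fluctuates no more than a random walk. Their contribution to \eqref{eq:est} cancels unless the advice changes between the two rounds of a pair. The remainder $\mu(a)$ is expensive to estimate, but its cost is bounded by the revisions and the trend. A duel earns the trend back.

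Several ingredients are borrowed. The vector $\mu(a)$ is the soft thresholding of \citet{DJ94}, which \citet{BW19} used for online forecasting at the rate $T^{1/3}V^{2/3}$. Sampling differences scale by scale is the idea of multilevel Monte Carlo \citep{G08}. Measuring losses relative to the followed expert comes from \citet{TS18}, and the weighting of learning rates from \citet{KvE15}. Variance has been cancelled before by leaning toward a recently good arm \citep{BLLW19} and by taking the better of two random draws \citep{BGIKM23}. The stakes are the betting rule of \citet{C65}, whose argument gives the first lemma.

\begin{lemma}\label{lem:cover}
For all $x\in[-1,1]^L$ we have $\En(x)\le2JL$, $|\pi_t(x)|\le4J$, and $\sum_t\pi_t(x)x_t\ge\En(x)-2$.
\end{lemma}

For a sequence $a$ of $L$ actions let
\[
\beta(a)=\sum_{j=0}^{J-1}\sum_{t=0}^{L-1}\min\big\{2^{-j},d(a_t,a_{t\oplus2^j})^2\big\}.
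\]
This is a proxy for ${\cal S}(a)$ that can be estimated from pairs of rounds.

\begin{lemma}\label{lem:beta}
${\cal S}(a)/J\le\beta(a)\le4J{\cal S}(a)$.
\end{lemma}

The main step is the following bound, in which $\beta_h$ is $\beta$ of the advice of $h$ during the epoch.

\begin{lemma}\label{lem:survey}
Fix a survey and the experts $G$ and $h$. Then $|\hat D_h|\le3LJ$ and $0\le\hat\beta_h\le2L$. In expectation over $\omega$,
\[
\E{\hat D_h}=\sum_tx_t^{h,G},\qquad\E{\hat\beta_h}=\beta_h,\qquad
\E{\hat D_h^2}\le16L\,\En(x^{h,G})+2000LJ^3\beta_h.
\]
\end{lemma}

The three lemmas and Theorem \ref{thm:lower} are proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The shifted pairs are disjoint, so on each round a survey asks $G$ and at most one panel. A duel asks at most two experts. Its probabilities are valid, because $\gamma|\pi_t|\le512/(500\sqrt J)\le\frac12$.

We show that $W=\sum_{h,\eta}w(h,\eta)$ does not increase in expectation. Condition on the history before an epoch. From $e^z\le1+z+z^2$ for $z\le1$ we get
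\begin{equation}\label{eq:exp}
e^{u-v}\le1+u+2u^2-v/2\qquad\text{for }|u|\le1,\ 0\le v\le\tfrac14 .
\end{equation}

In a survey take $u=-\eta\hat D_h$ and $v=8000LJ^3\eta^2\hat\beta_h$. These are admissible by Lemma \ref{lem:survey} and $\eta\le1/(500LJ^{3/2})$. After averaging over $\omega$ the terms with $\beta_h$ cancel, so the expected change of $W$ is at most
\begin{equation}\label{eq:surveyW}
\sum_{h,\eta}w(h,\eta)\,\E{-\eta\sum_tx_t^{h,G}+32L\eta^2\En(x^{h,G})}
=32L\sum_{h,\eta}w(h,\eta)\eta^2\,\E{\En(x^{h,G})}.
\end{equation}
The linear term vanishes because it is proportional to $\E{\sum_tx_t^{H,G}}$, and $H$ and $G$ have the same law.

In a duel take $u=\eta\gamma\le\frac12$ and $v=\frac12\eta\gamma\En(x^{H,G})+512L\eta^2$. By Lemma \ref{lem:cover}, $v\le640L^2J\eta_0^2\le\frac14$. By \eqref{eq:exp}, the weight $w(h,\eta)$ is multiplied by at most
\[
1+\eta\gamma\lr{2-\tfrac14\En(x^{H,G})}-256L\eta^2 .
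\]
The definitions of $q$ and $\gamma$ give, for any function $f$,
\[
\sum_{h,\eta}w(h,\eta)\,\eta\,\E{\gamma f(H,G)}=128L\sum_{h,\eta}w(h,\eta)\,\eta^2\,\E{f(h,G)}.
\]
Hence the expected change of $W$ in a duel is at most the negative of \eqref{eq:surveyW}. The coin is fair, so the two changes cancel. By Jensen's inequality, after the last complete epoch every weight satisfies
\begin{equation}\label{eq:jensen}
\E{\ln w(h,\eta)}\le\ln(N(3J+1)).
\end{equation}

We now relate the weights to the regret. Condition on the history before an epoch again. Let $\Lambda_h$ be the loss of expert $h$ in the epoch, let $\bar\Lambda=\E{\Lambda_G}$, and let $\Lambda$ be the expected loss of the player. A survey costs $\bar\Lambda$ in expectation. A duel costs $\bar\Lambda+\E{\sum_t(\frac12-\gamma\pi_t)x_t^{H,G}}$. By Lemma \ref{lem:cover},
\[
\Lambda\le\bar\Lambda-\tfrac12\E{\gamma(\En(x^{H,G})-2)}.
\]
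Therefore the expected increment of $\ln w(h,\eta)$ is
\[
\frac\eta2\lr{\bar\Lambda-\Lambda_h-\tfrac12\E{\gamma(\En(x^{H,G})-2)}}-\frac{\eta^2}2\lr{8000LJ^3\beta_h+512L}
\ge\frac\eta2(\Lambda-\Lambda_h)-\frac{\eta^2}2\lr{8000LJ^3\beta_h+512L}.
\]
Restricting one approximating sequence to the epochs shows that the values of ${\cal S}$ on the epochs add up to at most $S_h$. By Lemma \ref{lem:beta}, the values $\beta_h$ add up to at most $4JS_h$. An incomplete last epoch costs at most $L$. Summing over the epochs and using \eqref{eq:jensen}, we obtain for every $\eta$ in the grid
\[
R_h\le\frac{2\ln(N(3J+1))}\eta+\eta\lr{512T+32000LJ^4S_h}+L.
\]
Let $\eta^\star=\min\big\{1/(500LJ^{3/2}),\sqrt{\ln N/(T+LJ^4S_h)}\big\}$. Since $0\le S_h\le T$ and $1+LJ^4\le2^{6J}$, we have $2^{-3J}\eta_0\le\eta^\star\le\eta_0$. So the grid contains a point of $[\eta^\star/2,\eta^\star]$. Also $\ln(N(3J+1))=O(\ln N)$. This gives
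\[
R_h=O\lr{\sqrt{(T+LJ^4S_h)\ln N}+LJ^{3/2}\ln N},
\]
and the theorem follows from \eqref{eq:LJ}.
\end{proof}

\section{Easy Extensions}

\begin{enumerate}
\item The horizon need not be known. Use the rates $2^{-k}/(500LJ^{3/2})$ for all $k\ge0$, with initial weights $(k+1)^{-2}$. The total initial weight is at most $2N$ and the proof uses $k=O(\ln T)$, so Theorem \ref{thm:upper} holds with $\ln N+\ln\ln(3T)$ in place of $\ln N$.

\item The supremum in the definition of $d$ need not be computed. The proof uses only the triangle inequality and $|r_t(a)-r_t(b)|\le d(a,b)$. In each epoch we may therefore take the maximum over the outcomes of that epoch, and the theorem remains true.
\end{enumerate}

Our proof needs $M\ge2$, and it needs the advice and the outcomes to be independent of $\omega$. We have not treated $M=1$ or experts that react to being asked, and we do not know the optimal logarithmic factors.

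\appendix

\section{Lemma \ref{lem:cover}}

\begin{proof}
There are $J+1\le2J$ block lengths, and for each of them $\sum_Bz_B(x)^2\le\|x\|_2^2\le L$. This bounds $\En$. On $[-1,1]^L$ the $t$-th partial derivative of $\En$ has absolute value at most $\sum_{B\ni t}2|z_B|/\sqrt{|B|}\le4J$. This bounds $\pi_t$.

Let $F_t=\E{\En(x_0,\dots,x_{t-1},\sigma_t,\dots,\sigma_{L-1})}$. As a function of $x_t$, the quantity $F_{t+1}$ is convex, so it lies below its chord over $[-1,1]$. That is, $F_{t+1}\le F_t+\pi_t(x)x_t$. Summing gives $\En(x)\le F_0+\sum_t\pi_t(x)x_t$. The root contributes $1$ to $F_0$. By Hoeffding's inequality, each of the fewer than $2L$ other blocks contributes at most
\[
\int_0^\infty2u\cdot2e^{-(\lambda+u)^2/2}\,du\le4e^{-\lambda^2/2}.
\]
Thus $F_0\le1+8\cdot2^Je^{-3J/2}\le2$.
\end{proof}

\section{Lemma \ref{lem:beta}}

\begin{proof}
For the upper bound fix a sequence $b$ and a level $j$, and group the terms of $\beta(a)$ by blocks of length $2^{j+1}$. There are at most $\sw(b)$ such blocks on which $b$ is not constant, and each contributes at most $2$. A block $B$ on which $b$ is constant contributes at most $4\sum_{t\in B}d(a_t,b_t)^2$, by the triangle inequality. Sum over $j$ and take the infimum over $b$.

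For the lower bound draw a uniform round $\omega$. Let $s_B$ be the element of $B$ that is congruent to $\omega$ modulo $|B|$. For a block $B$ with parent $\bar B$ put
\[
e_B=\min\big\{1,|B|\,d(a_{s_B},a_{s_{\bar B}})^2\big\}.
\]
The point $s_B$ is uniform on $B$, and $s_{\bar B}$ is either $s_B$ or $s_B\oplus|B|$. Hence $\E{e_B}\le\sum_{t\in B}\min\{1/|B|,d(a_t,a_{t\oplus|B|})^2\}$, and we can fix $\omega$ with $\sum_Be_B\le\beta(a)$.

Mark the root and every block with $e_B=1$. Let $b_t=a_{s_B}$, where $B$ is the smallest marked block containing $t$. The sequence $b$ changes only at the ends of marked blocks, so $\sw(b)\le2\,|\{B:e_B=1\}|$. The chain of blocks from $\{t\}$ up to its smallest marked block has at most $J$ steps. The triangle and Cauchy--Schwarz inequalities give
\[
d(a_t,b_t)^2\le J\sum_{\text{unmarked }B\ni t}\frac{e_B}{|B|}.
\]
Summing over $t$ and adding $\sw(b)$, we get ${\cal S}(a)\le J\sum_Be_B\le J\beta(a)$.
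\end{proof}

\section{Lemma \ref{lem:survey}}

\begin{proof}
Write $a_t=\psi_t^h$ and $x=x^{h,G}$, so that $x_t=r_t(a_t)$. Every $t_j$ is uniform on the epoch, and the claims about $\hat\beta_h$ are immediate.

Clipping is a contraction that fixes $0$, and $|\langle v,\chi_B\rangle|\le\sqrt{|B|}\,\|v\|_\infty$. So for all actions $\alpha,\alpha'$,
\begin{equation}\label{eq:xi}
|\xi_t^j(\alpha)|\le1,\qquad|\xi_t^j(\alpha)-\xi_t^j(\alpha')|\le\min\big\{4\lambda2^{-(j+1)/2},\,d(\alpha,\alpha')\big\}.
\end{equation}
It follows that $|\mu_t(\alpha)|\le2J$, that $|\hat D_h|\le3LJ$, and that
\begin{equation}\label{eq:mulip}
|\mu_t(\alpha)-\mu_t(\alpha')|\le2J\,d(\alpha,\alpha').
\end{equation}
The rounds $t_j$ and $t_j'$ lie in opposite halves of a block of length $2^{j+1}$, so $-\xi^j_{t_j}(a_{t_j'})=\xi^j_{t_j'}(a_{t_j'})$. Both rounds are uniform, and therefore
\[
\E{\hat D_h}=\sum_t\Big(\mu_t(a_t)+\sum_j\xi_t^j(a_t)\Big)=\sum_tx_t.
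\]
By \eqref{eq:xi}, the square of the $j$-th difference in \eqref{eq:est} is at most $24J\min\{2^{-j},d(a_{t_j},a_{t_j'})^2\}$. Cauchy--Schwarz gives $\hat D_h^2\le2L^2\mu_{t_0}(a_{t_0})^2+12LJ^2\hat\beta_h$, and so
\begin{equation}\label{eq:D2}
\E{\hat D_h^2}\le2L\sum_t\mu_t(a_t)^2+12LJ^2\beta_h.
\end{equation}

It remains to bound $\sum_t\mu_t(a_t)^2$. The vector $\mu(\alpha)$ depends on the losses of $\alpha$ during the whole epoch, while $x$ records them only when the expert holds $\alpha$. We show that the other rounds matter little.

Take any sequence $b$ of $L$ actions. Let $s=\sw(b)$, $\varepsilon=\sum_td(a_t,b_t)^2$, $\tilde x_t=r_t(b_t)$, and $\phi_A=(|z_A(\tilde x)|-\lambda_A)_+$. Partition the epoch into the maximal blocks on which $b$ is constant. Each of them, unless it is the root, is a half of one of the at most $sJ$ blocks on which $b$ is not constant. So the partition has at most $2sJ$ members other than the root.

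Let $B$ be a member, let $\alpha$ be the value of $b$ on $B$, and let $\nu=\mu(\alpha)$. By Parseval's identity for the Haar basis of $B$,
\[
\sum_{t\in B}\nu_t^2=z_B(\nu)^2+\sum_{A\subseteq B,\ |A|\ge2}\langle\nu,\chi_A\rangle^2.
\]
On $B$ we have $r(\alpha)=\tilde x$. Since $\langle\tilde x,\chi_A\rangle=(z_{A^-}(\tilde x)-z_{A^+}(\tilde x))/\sqrt2$, for $A\subseteq B$ we get
\[
\langle\nu,\chi_A\rangle^2=\big(|\langle\tilde x,\chi_A\rangle|-2\lambda\big)_+^2\le\phi_{A^-}^2+\phi_{A^+}^2.
\]
Next, $z_B(\chi_A)=0$ unless $A\supsetneq B$, so
\[
|z_B(\nu)-z_B(\tilde x)|\le\sum_{A\supsetneq B}2\lambda\sqrt{|B|/|A|}\le5\lambda.
\]
Thus $z_B(\nu)^2\le(\phi_B+6\lambda)^2\le2\phi_B^2+216J$. If $B$ is the root, the sum is empty and $z_B(\nu)^2=\phi_B^2$. Adding over the partition,
\[
\sum_t\mu_t(b_t)^2\le2\En(\tilde x)+432J^2s.
\]

To return from $b$ to $a$, note that $\|x-\tilde x\|_2^2\le\varepsilon$, and hence
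\[
\En(\tilde x)\le2\En(x)+2\sum_Az_A(x-\tilde x)^2\le2\En(x)+4J\varepsilon.
\]
Together with \eqref{eq:mulip} this gives
\[
\sum_t\mu_t(a_t)^2\le2\sum_t\mu_t(b_t)^2+8J^2\varepsilon\le8\En(x)+864J^2(s+\varepsilon).
\]
By Lemma \ref{lem:beta}, the infimum of $s+\varepsilon$ over $b$ is at most $J\beta_h$. Substitution into \eqref{eq:D2} finishes the proof.
\end{proof}

\section{Theorem \ref{thm:lower}}

We draw the advice and the outcomes at random, so we may assume that the player is deterministic. Let $h^\star$ be a uniformly random expert. We write $\PP_h$ for the law given $h^\star=h$ and $\PP_0$ for the law in which no expert is special. Note that $N\ge2M\ge4$.

\begin{proof}[Proof of (a)]
An action is a string $a\in\{\pm1\}^T$. An outcome is a pair $(i,\sigma)$ of a round and a sign, and the loss is $1$ if $a(i)\ne\sigma$ and $0$ otherwise. We take $y_i=(i,\sigma_i)$ with independent uniform signs. It is enough to obtain each of the three terms separately.

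First, let every expert keep one independent uniform string. The expected loss of the player is $T/2$. By Khintchine's inequality, the better of the first two experts has expected loss $T/2-\Omega(\sqrt T)$.

Second, replace the string of $h^\star$ in this construction by $(\sigma_1,\dots,\sigma_T)$, which has no loss. On round $i$ the player acts as before, unless $h^\star$ is among the at most $iM$ experts asked so far in the original run. Since $h^\star$ is independent of that run, the player errs with probability at least $\frac12(1-i/K)$. Summing over $i\le K/2$ gives regret at least $K/16$.

Third, assume $S\ge K$, since otherwise $\sqrt{KS}\le K$. We run the usual lower bound for limited advice \citep[cf.][]{SBCA14} for $S$ rounds. On round $i\le S$ expert $h$ advises the constant string with sign $s_i^h=\sigma_i\zeta_i^h$. The $\zeta_i^h$ are independent signs with mean $\epsilon=\frac18\sqrt{K/S}$ for $h=h^\star$ and mean $0$ otherwise. After round $S$ all experts advise the all-ones string, and the expected regret no longer changes.

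Under every $\PP_h$ the vector $s_i$ is uniform, and the conditional mean of $\sigma_i$ given $s_i$ is $\epsilon s_i^h$. Let $\rho_{i,h}$ be the correlation of $X_i(i)$ with $s_i^h$, given the observations of the earlier rounds. It is the same function of these observations under all the laws, and the expected regret on round $i$ under $\PP_h$ is $\frac\epsilon2(1-\mathbb E_h[\rho_{i,h}])$. Bessel's inequality gives $\sum_h\rho_{i,h}^2\le1$, so $\frac1N\sum_h\rho_{i,h}\le\frac12$. The divergence $\KL(\PP_0\|\PP_h)$ of the observations grows by $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$ on a round $i\le S$ where $h$ is asked, and it does not grow otherwise. Its average over $h$ is thus at most $\epsilon^2S/K=1/64$. By Pinsker's inequality the average total variation distance is at most $1/8$. The regret is at least $\frac{\epsilon S}2\lr{1-\frac12-\frac14}=\sqrt{KS}/64$.
\end{proof}

\begin{proof}[Proof of (b)]
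Each expert will have a public loss and a small private discount, which can be read only from its current advice. Split the rounds into periods of length $m=\lceil(T/V)^{2/3}\rceil$, the last one possibly shorter, and let $\tau(i)$ be the period of round $i$. Put
\[
\delta=\frac1{4\sqrt m},\qquad\kappa=\frac1{200\sqrt{\ln(NT)}},\qquad\epsilon=\frac\kappa8\sqrt{\frac K{Tm}}\le\frac\delta8 .
\]

\emph{The game.} An action is a pair $(h,k)$ of an index $h\le N$ and a key $k\in[0,1)^T$. An outcome is $(i,Z,s,p)$ with $i\le T$, $Z\in[\frac14,1]^N$, $s\in\{\pm1\}^N$, and $p\in[0,1)^N$. With $\fr$ denoting the fractional part, the loss is
\[
Z^h-\delta\,\fr\big(s^hk(i)+p^h\big)\in[0,1].
\]
Two actions with the same index are at distance at most $\delta$.

\emph{The sequence.} Draw independent Gaussians $U_i^h\sim{\cal N}(\frac12,\kappa^2)$ and $g_\tau^h\sim{\cal N}(\frac34\delta,\kappa^2/m)$. For $h=h^\star$ lower every $U_i^h$ by $\epsilon$ and raise every $g_\tau^h$ by $\epsilon$. Draw independent uniform $k^h(i)\in[0,1)$ and $s_i^h\in\{\pm1\}$, and set
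\[
Z_i^h=U_i^h+g_{\tau(i)}^h,\qquad p_i^h=\fr\big(g^h_{\tau(i)}/\delta-s_i^hk^h(i)\big).
\]
The outcome $y_i$ is $(i,Z_i,s_i,p_i)$, with the entries of $Z_i$ clipped to $[\frac14,1]$. During a period, expert $h$ advises index $h$ and the key that equals $k^h$ on the rounds of that period and $0$ elsewhere. Its turnover is at most $\delta T/m\le V$.

Let $\Omega$ be the event that all $U_i^h\in[\frac14,\frac34]$ and all $g_\tau^h\in[\frac\delta2,\delta)$. To violate it, one of at most $2NT$ Gaussians must deviate by $1/(32\kappa)$ standard deviations, so $\PP(\Omega^c)\le4(NT)^{-18}$. On $\Omega$ nothing is clipped, and expert $h$ has loss $U_i^h$ on round $i$.

\emph{The player cannot improve on a key.} Condition on $h^\star$, all Gaussians, all keys, and the signs of the rounds before $i$. This determines the action $(I_i,k)$ of the player and leaves $s_i$ uniform. Write $k(i)\equiv k^{I_i}(i)+\theta\pmod1$ with $|\theta|\le\frac12$, and let $g=g^{I_i}_{\tau(i)}$. The discount of the player is $\delta\,\fr(g/\delta\pm\theta)$ with a uniform sign. On $\Omega$ both numbers $g/\delta\pm\theta$ are nonnegative, so the expected discount is at most $g$ and the expected loss is at least $U_i^{I_i}$.

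Given $h^\star$, the vector $U_i$ is independent of $I_i$. Hence $U_i^{I_i}-U_i^{h^\star}$ has mean $\epsilon\,\PP(I_i\ne h^\star)$ and second moment at most $1$. Using Cauchy--Schwarz on $\Omega^c$, we find that the expected regret against $h^\star$ is at least
\begin{equation}\label{eq:low}
\epsilon\sum_{i=1}^T\PP(I_i\ne h^\star)-2T\sqrt{\PP(\Omega^c)}.
\end{equation}

\emph{The player cannot find $h^\star$.} The pairs $(s_i^h,p_i^h)$ are independent and uniform, and they are independent of the Gaussians. Consider an observer who is given all of them and all unclipped $Z_i^h$ in advance. These data have the same law under $\PP_0$ and under every $\PP_h$. Since $k^h(i)=\fr\big(s_i^h(g^h_{\tau(i)}/\delta-p_i^h)\big)$, the observer can simulate the player by looking up at most $MT$ of the numbers $g_\tau^h$.

Given the observer's data, these numbers are independent Gaussians. In a period of length $m'\le m$ the variance is $\kappa^2/(m+m')\ge\kappa^2/(2m)$. Passing from $\PP_0$ to $\PP_h$ shifts the conditional means for expert $h$ by $\epsilon$ and changes nothing else. By the chain rule, the divergences of the observer's view satisfy
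\[
\frac1N\sum_h\KL(\PP_0\|\PP_h)\le\frac{MT}N\cdot\frac{\epsilon^2m}{\kappa^2}=\frac1{64}.
\]
By Pinsker's inequality, $\PP(I_i=h^\star)\le\frac1N+\frac18\le\frac12$.

Finally, $NT\ge8$ gives $2T\sqrt{\PP(\Omega^c)}\le4(NT)^{-8}\le\kappa/32\le\epsilon T/4$. So \eqref{eq:low} is at least $\epsilon T/4=\frac\kappa{32}\sqrt{KT/m}$, and the claim follows from $m\le2(T/V)^{2/3}$.
\end{proof}

\end{document}
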